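# Policy Sharing in Large Robust Games: How Many Policies Does an Equilibrium Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean-field equilibrium is useful because it hands one policy to every member of a large population. Under model uncertainty, Wang (2026) showed that this policy can fail to be an approximate Nash equilibrium of the finite-player robust game. We ask how many distinct policies an approximate equilibrium of that game must contain, however it is constructed. If the policy space has dimension $d$, the worst-case answer for accuracy $\varepsilon$ and large populations is $\Theta(\varepsilon^{-d/2})$. The upper bound needs only continuity of the data. The lower bound holds, with an arbitrarily small loss in the exponent, for fixed games with Lipschitz data. Hence no mean-field theory that prescribes finitely many stationary local policies is asymptotically correct in general. For Lipschitz rewards and population-independent ambiguity sets, the exponent drops to $2-\Theta(1/d)$, and the smallest Nash gap over all $N$-player profiles decays with worst-case exponent $1/2+\Theta(1/d)$. If nature must in addition apply one kernel to all players, $O(\log^d(1/\varepsilon))$ policies suffice.

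## 1 Introduction

Large multi-agent systems are usually made tractable by giving all agents the same policy. Mean-field games (MFGs) justify this practice. When the model is known, the policy of a mean-field equilibrium (MFE) is an approximate Nash equilibrium of all sufficiently large populations (Huang et al., 2006; Lasry and Lions, 2007; Saldi et al., 2018).

The justification weakens when the transition law is only known to lie in an ambiguity set. Wang (2026) studies stationary robust MFGs, together with an $N$-player game in which each player guards against the worst choice of transition laws for all players. A robust MFE always exists, and its policy is asymptotically Nash under an additional convergence condition on worst-case laws. A counterexample shows that the condition cannot simply be dropped.

That counterexample is an objection to one particular policy. In it, a player's payoff does not depend on the policies of the others, so another shared policy is an exact equilibrium. One might therefore hope to repair the theory with a better definition of MFE, or with a few classes of agents. This leads to our question:

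*How many distinct policies does a large population need in order to be at an $\varepsilon$-Nash equilibrium of the robust game?*

Write $k(\varepsilon)$ for this number and $d$ for the dimension of the policy space. We make three contributions.

**The exact order of $k(\varepsilon)$.** Continuity of the data alone gives $k(\varepsilon)=O(\varepsilon^{-d/2})$, and this order is optimal (Theorems 1 and 2). A single game attains it up to a logarithmic factor. Lipschitz continuity of the data does not improve the exponent (Theorem 3). Thus the number of policies can always be made independent of the population size, but it may be exponential in $d$.

**Population-independent ambiguity.** If the ambiguity sets do not depend on the population and rewards are Lipschitz, the worst-case exponent of $k(\varepsilon)$ lies between $2d/(d+4)$ and $2d/(d+2)$ (Theorems 4 and 5). For $d\ge2$, some profile then has Nash gap $o(N^{-1/2})$, with no condition on worst-case laws. No exponent above $1/2$ is valid for the whole class, even when rewards are affine.

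**The source of the phenomenon.** Polynomial growth arises because nature can choose *which* players to perturb. With population-independent sets and a kernel common to all players, $k(\varepsilon)$ is at most polylogarithmic (Theorem 6).

## 2 Related Work

**Mean-field games under model mismatches.** Our $N$-player game is that of Wang (2026), whose Theorems 2–4 are the closest results. Langner, Neufeld and Park (2024) treat a finite horizon and also assume convergence of worst-case kernels. In their Definition 2.4, agents with the same state and action receive the same transition law. This is the convention of our Theorem 6. Liang et al. (2026) let policies observe the population, and prove existence for finite games and approximation by continuous mean-field equilibria. Delarue and Lavigne (2026) obtain approximate equilibria under entropy-based uncertainty. We know of no earlier bound on the number of policies that a robust equilibrium requires.

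**Purification and small supports.** Pure approximate equilibria of large games are studied by Kalai (2004) and Azrieli and Shmaya (2013). Sampling gives small supports in finite games (Althöfer, 1994; Lipton et al., 2003). Combined with our regularity lemmas, these methods suggest the exponents $d$ (restrict to a net) and $2$ (sample policies). Theorems 1 and 4 improve on both.

We borrow several ideas. Theorem 4 combines Kalai's concentration argument with stratified sampling along a Hilbert curve (He and Owen, 2016). Theorem 5 uses a smooth, multiscale version of the random zero-sum games of Azrieli and Shmaya. Theorem 6 uses the Carathéodory reduction for separable games (see Stein et al., 2008).

**Policy sharing and lower bounds.** Limits of parameter sharing in cooperative learning are discussed by Christianos et al. (2021) and Kuba et al. (2022). Yardim et al. (2024) use expanding population dynamics to make a non-robust MFE exploitable. We use expansion in Theorem 3 to obtain a bound for all profiles. The incentive behind Theorems 2 and 3 resembles the isolation game of Zhao et al. (2008).

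## 3 Preliminaries

### 3.1 Stationary robust mean-field games

A game has a finite state space $\mathcal S$, finite action sets $\mathcal A(s)$ and a discount factor $\gamma\in(0,1)$. It has a reward $r(s,a,s',\mu)$ and ambiguity sets $\mathfrak P(s,a,\mu)\subseteq\Delta(\mathcal S)$, where $\mu\in\Delta(\mathcal S)$ is the population distribution. Put $R=\|r\|_\infty$. The policy space and its dimension are
$$\Pi=\prod_s\Delta(\mathcal A(s)),\qquad d=\sum_s(|\mathcal A(s)|-1)\ge1 .$$
Deleting one action per state identifies $\Pi$ with a convex polytope in $[0,1]^d$, with Euclidean norm $|\cdot|$. Wang (2026) uses a common action set. Our examples take that form after duplicating actions, which changes neither the payoffs nor the quantities in Definition 1 below.

**Assumption 1.** The sets $\mathfrak P(s,a,\mu)$ are nonempty, convex, compact and Hausdorff continuous in $\mu$. The reward is continuous in $\mu$.

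This is Wang's standing assumption, and all games below satisfy it. Let $J_\mu(\pi,p)$ be the discounted reward of policy $\pi$ under kernel $p$, with initial law $\mu$ and population argument frozen at $\mu$. A triple $(\mu^\star,\pi^\star,p^\star)$ is a *stationary robust MFE* if $\mu^\star$ is invariant under $(\pi^\star,p^\star)$ and
$$\sup_\pi\inf_pJ_{\mu^\star}(\pi,p)=\inf_pJ_{\mu^\star}(\pi^\star,p)=J_{\mu^\star}(\pi^\star,p^\star).$$
Here all kernels, including $p^\star$, have rows in $\mathfrak P(s,a,\mu^\star)$.

### 3.2 $N$-player robust games

The players start independently with law $\mu_0$. At time $t$, player $j$ draws $a^j_t\sim\pi^j(\cdot|s^j_t)$. Let $\mu^N_t$ be the empirical distribution of states. Nature sees the joint state and action and chooses $p^j\in\mathfrak P(s^j_t,a^j_t,\mu^N_t)$ for each $j$. The next joint state has law $\bigotimes_jp^j$. Under the profile $\boldsymbol\pi=(\pi^1,\dots,\pi^N)$, player $i$ receives
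$$J^N(\pi^i;\boldsymbol\pi^{-i})=\inf_{\text{nature}}\ \mathbb E\sum_{t\ge0}\gamma^t\,r(s^i_t,a^i_t,s^i_{t+1},\mu^N_t).$$
This payoff is symmetric in the opponents. A profile is an *$\varepsilon$-Nash equilibrium* if
$$\operatorname{Gap}(\boldsymbol\pi):=\max_i\sup_{\pi\in\Pi}\big[J^N(\pi;\boldsymbol\pi^{-i})-J^N(\pi^i;\boldsymbol\pi^{-i})\big]\le\varepsilon .$$

**Definition 1.** Let $g_N(k)$ be the infimum of $\operatorname{Gap}(\boldsymbol\pi)$ over $N$-player profiles with at most $k$ distinct policies. Let $k(\varepsilon)$ be the least $k$ such that, for all large $N$, some $\varepsilon$-Nash equilibrium has at most $k$ distinct policies.

A game is *started at equilibrium* if $\mu_0=\mu^\star$ for some stationary robust MFE, as in Wang (2026). Our upper bounds hold for every $\mu_0$. Our lower bounds use games started at equilibrium.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ with $\omega(0)=0$, extended by $\omega(u)=\omega(1)$ for $u>1$. It is *normalized* if $\omega(1)=1$. Moduli of continuity in $\mu$ refer to the total variation distance $d_{\rm TV}$. The letters $c,C$ denote positive constants that do not depend on $N$, $k$ or the profile.

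## 4 The Number of Policies in General Robust Games

We first show that a bounded number of policies always suffices.

**Theorem 1.** Under Assumption 1, for every $k\ge1$,
$$\limsup_{N\to\infty}g_N(k)\le\frac{4d^2R}{(1-\gamma)^3}\,k^{-2/d}.$$

The robust payoff can have kinks, so a fixed grid of mesh $h$ may lose order $h$. However, the payoff is semiconcave in the player's own policy. We let one policy move freely inside each grid cell and place all of them by a fixed-point argument. The loss is then of order $h^2$.

The next theorem shows that this rate is optimal.

**Theorem 2.** Fix $d\ge1$ and $\gamma\in(0,1)$. There are $c,C>0$, depending only on $d$ and $\gamma$, with the following property. For every normalized modulus $\omega$ there is a game started at equilibrium, with policy dimension $d$ and $2d+9$ states, such that:

(a) the ambiguity sets are points or line segments and do not depend on $\mu$;

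(b) the reward is bounded by $C$ and has modulus of continuity $C\omega$;

(c) for all $k$ and $N$, every profile in which at least $N/k$ players share a policy satisfies
$$\operatorname{Gap}(\boldsymbol\pi)\ge c\,\omega(1/k)\,k^{-2/d}-C\,\omega(N^{-1/2}).$$

In this game nature selects a group of players. A player is harmed when the group is large and its policies are close to hers. A popular policy is therefore always worth leaving.

**Corollary 1.** Fix $d$ and $\gamma$. The supremum of $k(\varepsilon)$ over games with $R\le1$ that are started at equilibrium is $\Theta(\varepsilon^{-d/2})$ as $\varepsilon\to0$. Moreover, a single such game has $k(\varepsilon)\ge c\,(\varepsilon\log(1/\varepsilon))^{-d/2}$ for all small $\varepsilon$.

*Proof.* The upper bound is Theorem 1. In a profile with at most $k$ policies, some policy is shared by at least $N/k$ players. Apply Theorem 2 and divide the rewards by $C$. Take $\omega(u)=\min\{1,ku\}$ for the first claim and $\omega(u)=2/(2-\log u)$ for the second. ∎

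These rewards are steep or non-Lipschitz. When transitions depend on the population, Lipschitz dynamics can produce the same effect.

**Theorem 3.** Fix $d\ge1$ and $\gamma,\alpha\in(0,1)$. There is a game started at equilibrium, with policy dimension $d$ and with reward and ambiguity sets Lipschitz in $\mu$, such that
$$\liminf_{N\to\infty}g_N(k)\ge c\,k^{-2/d-\alpha}\qquad\text{for all }k\ge1 .$$

**Remark 1.** Theorems 2 and 3 apply to every profile, so they constrain every equilibrium notion and algorithm that outputs policies in $\Pi$. If a shared controller is given an agent identifier as input, Corollary 1 says that the identifier needs $\frac d2\log_2(1/\varepsilon)+O(1)$ bits in the worst case.

## 5 Population-Independent Ambiguity

### 5.1 Non-asymptotic bounds

We next consider a class that contains the models in the experiments of Wang (2026).

**Assumption 2.** The ambiguity sets do not depend on $\mu$, and the reward is Lipschitz in $\mu$.

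**Theorem 4.** Under Assumptions 1 and 2, if $d\ge2$, then for all $1\le k\le N$,
$$g_N(k)\le C\,k^{-1/2-1/d}\sqrt{\log2k}.$$

**Theorem 5.** For every $d\ge1$ and $\gamma\in(0,1)$ there is a game started at equilibrium, with policy dimension $d$ and $3d+4$ states, that satisfies Assumption 2 with a reward affine in $\mu$, and for which
$$g_N(k)\ge c\,k^{-1/2-2/d}(\log2k)^{-6}-C/N\qquad\text{for all }k,N .$$

Taking $k=N$ removes the restriction on the profile.

**Corollary 2.** Under Assumptions 1 and 2 with $d\ge2$, some $N$-player profile has Nash gap $O(N^{-1/2-1/d}\sqrt{\log N})$. For each $d\ge5$ there is a game in this class in which every profile has Nash gap at least $N^{-1/2-2/d-o(1)}$.

**Remark 2.** Wang (2026, Theorem 4) obtains $O(N^{-1/2})$ for the MFE policy, assuming that worst-case laws converge at that rate. Corollary 2 uses different profiles and needs no such hypothesis.

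### 5.2 A common kernel

Suppose now that at each step nature must choose one kernel $p\in\prod_{s,a}\mathfrak P(s,a)$ and set $p^j=p(\cdot|s^j_t,a^j_t)$ for all $j$. The choice may still depend on the joint state and action.

**Theorem 6.** Suppose that Assumption 1 holds, the ambiguity sets do not depend on $\mu$, and nature uses a common kernel. Then for every integer $T\ge0$ and $k=\binom{T+d}{d}$,
$$\limsup_{N\to\infty}g_N(k)\le\frac{4R\gamma^{T+1}}{1-\gamma}.$$
In particular, $k(\varepsilon)=O(\log^d(1/\varepsilon))$.

This applies to the data of Theorems 2 and 5. The two conventions for nature have the same robust MFG, yet one requires polynomially many policies and the other only polylogarithmically many.

## 6 Conclusion

We determined the worst-case number of stationary local policies in an approximate equilibrium of a large robust game: it is $\Theta(\varepsilon^{-d/2})$. Under Assumption 2 we located the exponent only in the interval $[2d/(d+4),\,2d/(d+2)]$, and its exact value remains open. Our examples use an ambiguity set of large diameter at the initial state, and we do not know whether uniformly small sets give the same exponents. Policies that have memory or observe the population are outside our results.

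## Appendix A. Regularity of the robust payoff

We repeatedly use the following consequence of the Cauchy–Schwarz inequality.

**(E)** If $n$ conditionally independent variables take values in a set of size $q$, their vector of counts is within $\sqrt{qn}$ of its conditional mean in expected $\ell_1$ norm.

Call a process $(\mathbf s_t,\mathbf a_t)$ with $\mathbf s_0\sim\mu_0^{\otimes N}$ *admissible* for $\boldsymbol\pi$ if there are $\sigma$-fields $\mathcal F_0\subseteq\mathcal G_0\subseteq\mathcal F_1\subseteq\cdots$ such that:

- $\mathbf s_t$ is $\mathcal F_t$-measurable, and given $\mathcal F_t$ the actions have law $\bigotimes_j\pi^j(\cdot|s^j_t)$;
- $\mathbf a_t$ is $\mathcal G_t$-measurable, and given $\mathcal G_t$ the law of $\mathbf s_{t+1}$ is one that nature may choose at $(\mathbf s_t,\mathbf a_t)$.

**Lemma 1.** The infimum defining $J^N$ is attained by a stationary kernel on $\mathcal S^N$. Every admissible process gives player $i$ at least $J^N(\pi^i;\boldsymbol\pi^{-i})$.

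*Proof.* Nature faces a finite-state discounted control problem with compact choice sets. Its value $u$ solves the Bellman equation and is attained by a stationary minimizer (Iyengar, 2005; Wang, 2026, Appendix B). Along an admissible process, this equation gives $u(\mathbf s_t)\le\mathbb E[r_t+\gamma u(\mathbf s_{t+1})\mid\mathcal F_t]$, where $r_t$ is player $i$'s reward. Multiply by $\gamma^t$, take expectations and sum. ∎

The next lemma is the usual smoothness estimate for direct policy parametrization (Agarwal et al., 2021), followed by an infimum.

**Lemma 2.** Let $\lambda=8dR/(1-\gamma)^3$. The map $\pi\mapsto J^N(\pi;\boldsymbol\pi^{-i})$ is $2\sqrt dR/(1-\gamma)^2$-Lipschitz, and $J^N(\pi;\boldsymbol\pi^{-i})-\frac\lambda2|\pi|^2$ is concave.

*Proof.* Fix a stationary kernel for nature and move along a segment $\pi+\tau u$ in $\Pi$. The joint transition matrix $P_\tau$ and the expected reward vector $r_\tau$ are affine in $\tau$. Their slopes $D$ and $b$ satisfy $\|D\|_{\infty\to\infty}\le\sigma$ and $\|b\|_\infty\le R\sigma$, where $\sigma=2\sqrt d\,|u|$.

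Put $G=(I-\gamma P_\tau)^{-1}$, so that $\|G\|_{\infty\to\infty}\le1/(1-\gamma)$. The value vector $V=Gr_\tau$ satisfies $V'=G(\gamma DV+b)$ and $V''=2\gamma GDV'$. Hence $\|V'\|_\infty\le R\sigma/(1-\gamma)^2$ and $\|V''\|_\infty\le\lambda|u|^2$. Both claimed properties therefore hold for each kernel, and both pass to the infimum. ∎

**Lemma 3.** There is a modulus $\Omega$, independent of $N$, such that
$$|J^N(\pi;\boldsymbol\pi^{-i})-J^N(\pi;\tilde{\boldsymbol\pi}^{-i})|\le\Omega(\delta),\qquad\delta=\frac1N\sum_{j\ne i}\max_sd_{\rm TV}\big(\pi^j(\cdot|s),\tilde\pi^j(\cdot|s)\big).$$
Under Assumption 2, $\Omega(\delta)\le C\delta$.

*Proof.* By uniform continuity, the reward has a modulus $\omega_r$ and the ambiguity sets have a Hausdorff modulus $\theta$. Run the worst-case process for the first profile. Build a process for the second from the same initial states, treating the players conditionally independently.

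If a player's two states agree, couple her actions maximally. If her actions also agree, give her the law in the second ambiguity set that is nearest to her law in the first system, and couple the transitions maximally. In all other cases use any permitted laws. The second process is admissible.

Define $\beta_0=0$ and $\beta_{t+1}=\min\{1,\beta_t+\delta+\theta(\beta_t)\}$. The distance between the two empirical distributions is at most the fraction of players whose states differ. By induction and Jensen's inequality, this fraction has mean at most $\beta_t$ at time $t$. Likewise, player $i$'s states have differed by time $t$ with probability at most $\beta_t$. Lemma 1 and symmetry give the claim with
$$\Omega(\delta)=\sum_t\gamma^t\big(\omega_r(\beta_t)+2R\beta_{t+1}\big).$$
Each $\beta_t$ is a modulus as a function of $\delta$, and the series converges uniformly, so $\Omega$ is a modulus. Under Assumption 2 we may take $\theta=0$ and $\omega_r$ linear, and then $\beta_t\le t\delta$. ∎

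## Appendix B. Upper bounds

### B.1 Proof of Theorem 1

Let $n=\lfloor k^{1/d}\rfloor\ge k^{1/d}/2$, and cut $[0,1]^d$ into $n^d$ closed cubes of side $1/n$. Let $\Pi_1,\dots,\Pi_{k'}$ be their nonempty intersections with $\Pi$, and let $z_l$ be the center of the cube defining $\Pi_l$. For $x\in\prod_l\Pi_l$ and a probability vector $w\in\mathbb R^{k'}$, put
$$U(\pi)=U(\pi;x,w)=\mathbb E\,J^N(\pi;Y_2,\dots,Y_N),$$
where the $Y_j$ are independent with law $\sum_lw_l\delta_{x_l}$. By Lemmas 2 and 3, $U$ is jointly continuous and $U(\pi)-\frac\lambda2|\pi-z_l|^2$ is concave in $\pi$. Therefore the correspondence
$$(x,w)\mapsto\prod_l\operatorname*{arg\,max}_{\pi\in\Pi_l}\Big\{U(\pi)-\frac\lambda2|\pi-z_l|^2\Big\}\ \times\ \operatorname*{arg\,max}_{w'}\sum_lw'_lU(x_l)$$
has a closed graph and nonempty convex values. Take a fixed point $(x,w)$ by Kakutani's theorem. For $\pi\in\Pi_l$ and any $l'$ with $w_{l'}>0$,
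$$U(\pi)\le U(x_l)+\frac{\lambda d}{8n^2}\le U(x_{l'})+\frac{d^2R}{(1-\gamma)^3n^2}.$$

Assign $x_l$ to $\lfloor Nw_l\rfloor$ or $\lceil Nw_l\rceil$ players, with total $N$. By (E), the opponents of any player can be matched to $Y_2,\dots,Y_N$ with at most $\sqrt{kN}+k+1$ mismatches on average. Lemma 3 and Jensen's inequality give
$$g_N(k)\le\frac{d^2R}{(1-\gamma)^3n^2}+2\,\Omega\Big(\sqrt{\frac kN}+\frac{k+1}N\Big).$$
Let $N\to\infty$. ∎

### B.2 Proof of Theorem 4

The Hilbert curve maps $[0,1]$ onto $[0,1]^d$ and is $1/d$-Hölder with constant $2\sqrt{d+3}$ (He and Owen, Theorem 2.1 of the arXiv version). Composing it with the Euclidean projection onto $\Pi$ gives a surjection $H:[0,1]\to\Pi$ with the same bound. Let $\mathcal T=\{0,k^{-d},2k^{-d},\dots,1\}$. Then $H(\mathcal T)$ is a $C/k$-net of $\Pi$.

For $w\in\Delta(\mathcal T)$ with quantile function $q_w$, let $w_l$ be the image under $q_w$ of the uniform law on $(\frac{l-1}k,\frac lk)$, for $l=1,\dots,k$. The mass $w_l(\{t\})$ is $k$ times the length of
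$$\Big(\frac{l-1}k,\frac lk\Big)\cap\big(w([0,t)),\,w([0,t])\big).$$
So $w_l$ is continuous in $w$ and is supported in $\operatorname{supp}w$. The supports of the $w_l$ lie in intervals of lengths $\ell_l$ with $\sum_l\ell_l\le1$.

Split the players into $k$ teams of size at most $2N/k$. Independently, team $l$ draws $t_l\sim w_l$, and all its members play $H(t_l)$. Call the resulting profile $\boldsymbol\pi$, and put $F_t=J^N(H(t);\boldsymbol\pi^{-1})$. The mean $\mathbb E_wF_t$ is continuous in $w$. By Kakutani's theorem, we may choose $w$ supported on the maximizers of $t\mapsto\mathbb E_wF_t$ over $\mathcal T$.

By Lemma 3, changing $t_l$ changes $F_t$ by at most $C\ell_l^{1/d}/k$. Since $d\ge2$, concavity gives $\sum_l\ell_l^{2/d}\le k^{1-2/d}$. McDiarmid's inequality and a union bound yield a realization with
$$\max_{t\in\mathcal T}|F_t-\mathbb E_wF_t|\le\eta:=C\,k^{-1/2-1/d}\sqrt{\log2k}.$$
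Thus $F_{t_l}\ge\max_{t\in\mathcal T}F_t-2\eta$ for every team. Allowing deviations outside the net costs $C/k$ by Lemma 2. Replacing $\boldsymbol\pi^{-1}$ by $\boldsymbol\pi^{-i}$ changes one opponent and costs $C/N$ by Lemma 3. Both errors are $O(\eta)$. ∎

### B.3 Proof of Theorem 6

Lemmas 1–3 hold for a common kernel with the same proofs, using the same kernel for both systems in Lemma 3. Hence Theorem 1 holds too.

Fix $\varepsilon>0$. There is $k'$ such that, for all large $N$, some $\varepsilon$-Nash profile $\boldsymbol\pi$ uses at most $k'$ policies $x_l$, with frequencies $w_l>0$. There are $\binom{T+d}d-1$ nonconstant monomials of degree at most $T$. By Carathéodory's theorem, some probability vector $w'$ on the same policies has at most $k$ nonzero entries and the same moments up to degree $T$. Round $w'$ to multiples of $1/N$ without enlarging its support, and let $\boldsymbol\pi'$ be a corresponding profile.

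Run the worst-case process for a player using $\pi$ against $\boldsymbol\pi^{-i}$, and let $p_0,p_1,\dots$ be its random kernels. In a second system keep her trajectory, and drive the opponents $(\boldsymbol\pi')^{-i'}$ by the same kernels and fresh randomness. This system is admissible.

Write $P_{x,p}(s'|s)=\sum_ax(a|s)p(s'|s,a)$. Within each group of players sharing a policy, apply (E) to the initial states, the action draws and the transitions. For $t\le T$ this gives
$$\mathbb E\Big\|\mu^N_t-\sum_lw_l\,\mu_0P_{x_l,p_0}\cdots P_{x_l,p_{t-1}}\Big\|_1=O_{k',T}(N^{-1/2}).$$
The same holds in the second system with $w'$. For each realization of the kernels, the matrix product is a polynomial of degree at most $t$ in $x_l$, so the two weighted sums coincide. Lemma 1, applied in both directions, gives
$$|J^N(\pi;\boldsymbol\pi^{-i})-J^N(\pi;(\boldsymbol\pi')^{-i'})|\le\frac{2R\gamma^{T+1}}{1-\gamma}+o(1),$$
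uniformly in $\pi,i,i'$. Every policy in $\boldsymbol\pi'$ also occurs in $\boldsymbol\pi$. Therefore $\operatorname{Gap}(\boldsymbol\pi')\le\varepsilon+4R\gamma^{T+1}/(1-\gamma)+o(1)$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix C. Lower bounds

In each construction the reward does not depend on $s'$. There are $d$ states $\mathsf c_1,\dots,\mathsf c_d$ with actions $\{0,1\}$, and all other states have one action. A policy is thus a point $x\in[0,1]^d$, with $x_l=\pi(1|\mathsf c_l)$. We first let all players start in a state $\mathsf i$, and then apply the following lemma.

### C.1 Starting at equilibrium

**Lemma 4.** Consider a game with $\mu_0=\delta_{\mathsf i}$, and put $B=2R/(1-\gamma)$. In each case below there is a game started at equilibrium, with the same policy space and with the stated payoffs $\hat J^N$.

(a) Suppose the ambiguity sets do not depend on $\mu$ and $r$ has modulus $L\omega$, with $\omega$ normalized. Then $\hat J^N=B+\gamma J^N$. The new game has one more state, whose ambiguity set is a fixed segment. Its reward is bounded by $C$ and has modulus $C\omega$, where $C$ depends only on $R,L,\gamma$. It is affine if $r$ is affine and $\omega(u)=u$.

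(b) Suppose the data are Lipschitz. Then the new data are Lipschitz, and
$$\hat J^N(\pi;\boldsymbol\pi^{-i})=B+\gamma\min_{T\ni i,\ |T|\ge N/2}J^{|T|}(\pi;\boldsymbol\pi^{T\setminus\{i\}}),$$
where $T$ ranges over sets of players.

*Proof.* (a) Add a state $\mathsf o$ with reward $B$ and ambiguity set $\Delta(\{\mathsf o,\mathsf i\})$. Let $\hat\mu$ be $\mu$ with the mass at $\mathsf o$ moved to $\mathsf i$. In the old states use the reward
$$r(s,a,\hat\mu)+M\omega(\mu(\mathsf o)),\qquad M=B+R+L/(1-\gamma).$$
At $\mu=\delta_{\mathsf o}$ every reward is at least $B$. So keeping the agent at $\mathsf o$ is a worst case for every policy, and $\delta_{\mathsf o}$ is the population law of a stationary robust MFE. We start the game there.

Sending everyone to $\mathsf i$ at once shows $\hat J^N\le B+\gamma J^N$. For the converse, condition the worst-case process on the set $D$ of players still at $\mathsf o$ at time 1. If $i\in D$, her continuation payoff is at least
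$$B-\frac{\gamma R}{1-\gamma}\ge\frac R{1-\gamma}\ge J^N. \tag{1}$$
If $i\notin D$, replace the players in $D$ by independent copies that start at $\mathsf i$ and follow their policies under a fixed permitted kernel. This gives an admissible process for the original game. Its empirical distribution is always within $|D|/N$ of $\hat\mu^N_t$. By Lemma 1, her continuation payoff is at least
$$J^N-\frac{L\,\omega(|D|/N)}{1-\gamma}+M\omega(|D|/N)\ge J^N .$$

(b) Add $\mathsf o$ and an absorbing state $\bot$, both with reward $B$. With $\mathcal S$ the old state space, put
$$\chi=\min\{1,2\mu(\mathcal S)\},\qquad\hat\mu=\frac{\mu|_{\mathcal S}}{\max\{\mu(\mathcal S),1/2\}}+(1-\chi)\delta_{\mathsf i}.$$
At $\mathsf o$ use the set $(1-\chi)\Delta(\{\mathsf o,\mathsf i\})+\chi\delta_\bot$. In the old states use $\mathfrak P(s,a,\hat\mu)$ and the reward $r(s,a,\hat\mu)+2(B+R)\mu(\mathsf o)$. As in (a), $\delta_{\mathsf o}$ is the population law of a stationary robust MFE.

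Let $T$ be the set of players at $\mathsf i$ at time 1. If $i\notin T$ or $|T|<N/2$, player $i$ earns at least $B$ at time 1, and (1) applies. Otherwise the players outside $T$ move to $\bot$, and those in $T$ play exactly the original $|T|$-player game. Nature can produce any $T$, which proves the formula. ∎

### C.2 An isolation functional

Put $\rho=1/(4d+4)$ and $\kappa=2^{-11}$. Fix $x^1,\dots,x^N\in[0,1]^d$. For $T\subseteq[N]$ and nonzero $\xi\in[0,1]^T$, define
$$m=\frac\rho{|T|}\sum_{j\in T}\xi_j,\qquad\nu_\xi=\frac{\sum_j\xi_j\delta_{x^j}}{\sum_j\xi_j},\qquad\mathcal E(x,\xi)=\int|x-y|^2\,\nu_\xi(dy)-\kappa m^{2/d}.$$
Given a bounded function $W\ge0$ with $W(0)=0$, let $\Phi_T(x)=\inf_\xi W(m)\,\mathcal E(x,\xi)$, where $\xi=0$ contributes $0$.

**Lemma 5.** (a) There is $x^\circ\in[0,1]^d$ with $\Phi_T(x^\circ)=0$ whenever $|T|\ge N/2$.

(b) If at least $N/k$ of the points equal $x^i$, then $\Phi_{[N]}(x^i)\le-\kappa\,W(\rho/k)\,(\rho/k)^{2/d}$.

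*Proof.* (a) Let $\Lambda=\frac1N\sum_j\delta_{x^j}$. By the Hardy–Littlewood inequality (Rudin, 1987, Theorem 7.4), the set where $\sup_{u>0}\Lambda(B(x,u))/\operatorname{vol}B(x,u)$ exceeds $2\cdot3^d$ has volume at most $1/2$. So some $x^\circ\in[0,1]^d$ satisfies $\Lambda(B(x^\circ,u))\le2(6u)^d$ for all $u>0$.

If $|T|\ge N/2$, then $\nu_\xi\le2\rho\Lambda/m\le\Lambda/m$. For $u=(m/4)^{1/d}/6$ this gives $\nu_\xi(B(x^\circ,u))\le1/2$. Hence $\int|x^\circ-y|^2d\nu_\xi\ge u^2/2\ge\kappa m^{2/d}$.

(b) If $n\ge N/k$ points equal $x^i$, take $\xi_j=N/(kn)$ on them and $\xi_j=0$ elsewhere. Then $m=\rho/k$ and $\nu_\xi=\delta_{x^i}$. ∎

### C.3 Proof of Theorem 2

**The model.** The states are $\mathsf i$, $\mathsf f$, $\dagger$, a clock $\mathsf t_1,\dots,\mathsf t_5$, and $\mathsf c_l,\mathsf e_l$ for $l\le d$. The transitions are as follows.

- The states $\mathsf f$ and $\dagger$ are absorbing, and $\mathsf t_1\to\dots\to\mathsf t_5\to\dagger$.
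- State $\mathsf e_l$ leads to $\mathsf c_l$. At $\mathsf c_l$, action 1 leads to $\mathsf e_l$ and action 0 to $\dagger$.
- $\mathfrak P(\mathsf i)=\{p_\xi:\xi\in[0,1]\}$. Here $p_\xi$ puts mass $\rho$ on $\mathsf t_1$ and on each $\mathsf c_l$, mass $\rho\xi$ on $\mathsf f$ and on each $\mathsf e_l$, and the rest on $\dagger$.

Put $\Psi_0=\omega(\mu(\mathsf f))$ and $\Psi_l=\Psi_0\min\{1,\mu(\mathsf e_l)/\mu(\mathsf f)\}$ for $1\le l\le d$, with $\Psi_l=0$ when $\mu(\mathsf f)=0$. The reward is
$$r(s,a,\mu)=\gamma^2\mu(\mathsf t_3)\sum_{l=1}^d\mathbf 1\{s=\mathsf c_l\}(a\Psi_0-2\Psi_l)+\rho\,\mu(\mathsf t_5)\Big(\sum_{l=1}^d\Psi_l-\kappa\Psi_0\,\mu(\mathsf f)^{2/d}\Big).$$

**Step 1: regularity.** We have $|r|\le2$. Let $h(m,u)$ be either $\min\{1,u/m\}$ or $m^{2/d}$. For $0<m\le m'\le1$ and $\delta=|m-m'|+|u-u'|$,
$$|h(m,u)-h(m',u')|\le\min\{1,2\delta/m'\}.$$
Concavity gives $\omega(m')-\omega(m)\le\omega(\delta)$ and $\omega(m')\min\{1,\delta/m'\}\le\omega(\delta)$. So $\omega(m)h(m,u)$ changes by at most $3\omega(\delta)$, and this extends to $m=0$. Since $\omega(u)\ge u$ on $[0,1]$, the reward has modulus $C\omega$ with $C$ depending only on $d$.

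**Step 2: the mean flow.** Nature's only decision is a vector $\xi\in[0,1]^N$ at time 0. Given $\xi$ the players are independent, and
$$\mathbb P(s^j_{2n+1}=\mathsf c_l)=\rho\,(x^j_l)^n,\qquad\mathbb P(s^j_{2n+1}=\mathsf e_l)=\rho\,\xi_j(x^j_l)^n .$$
The mean flow $\bar\mu_t=\mathbb E\mu^N_t$ therefore satisfies $\bar\mu_t(\mathsf t_u)=\rho\mathbf 1\{t=u\}$ and $\bar\mu_t(\mathsf f)=m$ for $t\ge1$. Moreover,
$$\bar\mu_3(\mathsf e_l)=m\int y_l\,d\nu_\xi,\qquad\bar\mu_5(\mathsf e_l)=m\int y_l^2\,d\nu_\xi. \tag{2}$$
Against this flow, a policy $x$ earns rewards only at times 3 and 5. Their discounted sum is
$$\gamma^5\rho^2\omega(m)\Big(|x|^2-2x\cdot\!\int y\,d\nu_\xi+\int|y|^2d\nu_\xi-\kappa m^{2/d}\Big)=W(m)\,\mathcal E(x,\xi),$$
where $W=\gamma^5\rho^2\omega$.

**Step 3: the Nash gap.** If one player switches to $x$, then (E) still gives $\mathbb E\,d_{\rm TV}(\mu^N_t,\bar\mu_t)\le C/\sqrt N$, with $\bar\mu_t$ computed from the original profile. This is uniform in $t$ and $\xi$. By Jensen's inequality,
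$$|J^N(x;\boldsymbol x^{-i})-\Phi_{[N]}(x)|\le C\omega(N^{-1/2}).$$
Let a player who uses the shared policy switch to $x^\circ$. Lemma 5 and $\omega(\rho/k)\ge\rho\,\omega(1/k)$ give the bound in (c). Lemma 4(a) completes the proof. ∎

### C.4 Proof of Theorem 3

**The model.** Put $L=\gamma^{-1/\alpha}>1$. We make two changes to the dynamics of C.3.

First, a player who takes action $a$ at $\mathsf c_l$ moves to a new absorbing state $\mathsf g_{l,a}$ with probability $\mu(\mathsf t_3)$. Otherwise she moves as before.

Second, we add registers $h=0,\dots,d+2$, each made of two states $(h,0)$ and $(h,1)$. The law $p_\xi$ transfers mass $\rho$ from $\dagger$ to each $(h,0)$, which is possible because $(3d+5)\rho\le1$. Put $z_h=\min\{1,\mu((h,1))/\rho\}$. A player in register $h$ moves to $(h,1)$ with probability $\min\{1,Lz_h+I_h\}$, and to $(h,0)$ otherwise. The inputs are
$$I_0=\mu(\mathsf t_5)\mu(\mathsf f),\qquad I_l=L^{-2}\mu(\mathsf t_3)\mu(\mathsf e_l)\quad(1\le l\le d),$$
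$$I_{d+1}=\frac{\mu(\mathsf t_5)}d\sum_l\mu(\mathsf e_l),\qquad I_{d+2}=\mu(\mathsf t_5)\mu(\mathsf f)^{1+2/d}.$$
The reward is replaced by
$$r(s,\mu)=z_0(1-z_0)\Big[\sum_{l,a}\mathbf 1\{s=\mathsf g_{l,a}\}(az_0-2z_l)+\rho^2(d\,z_{d+1}-\kappa z_{d+2})\Big].$$
All data are Lipschitz in $\mu$.

**Step 1: the mean flow.** Given the profile and $\xi$, define $\bar\mu_t$ recursively as the average law of independent players whose transitions use $\bar\mu$ in place of $\mu^N$. The first change acts only at time 3, when no player who entered through $\mathsf e_l$ is at $\mathsf c_l$. So (2) still holds. From time 4 on, a player with policy $x$ is at $\mathsf g_{l,1}$ with probability $\rho^2x_l^2$ and at $\mathsf g_{l,0}$ with probability $\rho^2x_l(1-x_l)$.

Along $\bar\mu_t$ the registers evolve by $z_h\mapsto\min\{1,Lz_h+I_h\}$. Thus $z_0=0$ through time 5, and at time $6+n$ it equals $v_n=\min\{1,L^n\rho m\}$. If $v_n<1$, then at that time
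$$z_l=v_n\int y_l\,d\nu_\xi,\qquad d\,z_{d+1}=v_n\int|y|^2d\nu_\xi,\qquad z_{d+2}=v_nm^{2/d}.$$
The payoff of $x$ against the flow is therefore $W(m)\mathcal E(x,\xi)$, where
$$W(m)=\rho^2\sum_{n\ge0}\gamma^{6+n}v_n^2(1-v_n).$$
For $m>0$ choose $n$ with $v_n\in(\frac1{2L},\frac12]$. Then $\gamma^n=L^{-\alpha n}\ge(\rho m)^\alpha$, so $W(m)\ge c\,m^\alpha$.

**Step 2: finite populations.** Let one player switch to $x$. Couple each player maximally with her independent copy driven by $\bar\mu$. Let $b_t$ be the largest probability that a player has separated from her copy by time $t$. By (E) and Lipschitz continuity, $b_0=0$ and $b_{t+1}\le b_t+C(b_t+N^{-1/2})$. Hence $b_t\to0$ for each $t$, uniformly in the profile, $x$ and $\xi$. Since rewards are Lipschitz and discounted,
$$J^N(x;\boldsymbol x^{-i})=\Phi_{[N]}(x)+o(1)$$
uniformly. The same holds with $\Phi_T$ for each subpopulation with $|T|\ge N/2$.

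**Step 3: the Nash gap.** Apply Lemma 4(b), and consider a profile with at most $k$ policies. By Lemma 5, a player who uses the most common policy receives at most $B-c\,k^{-2/d-\alpha}+o(1)$. By switching to $x^\circ$ she receives at least $B-o(1)$. ∎

### C.5 Proof of Theorem 5

We construct a smooth zero-sum kernel with no good sparse strategy, and then realize it as a robust game.

**Lemma 6.** There is a $C^2$ function $K$ on $[0,1]^d\times[0,1]^d$ with $K(x,y)=-K(y,x)$ and the following property. For every probability measure $\Lambda$ supported on at most $k$ points, the function $K\Lambda(x)=\int K(x,y)\Lambda(dy)$ satisfies
$$\max_xK\Lambda(x)\ge c\,k^{-1/2-2/d}(\log2k)^{-6}.$$

*Proof.* **Step 1: a random kernel.** Choose a smooth $\phi:\mathbb R\to[0,1]$, supported in $[-\frac34,\frac34]$ and equal to 1 on $[-\frac14,\frac14]$, whose integer translates sum to 1. For $n\ge1$ put $M=2^{nd}$. For $a\in(\mathbb Z/2^n\mathbb Z)^d$ define
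$$\phi_{n,a}(x)=\sum_{j\in\mathbb Z^d,\ j\equiv a}\ \prod_l\phi(2^nx_l-j_l),\qquad\psi_{n,a}=\phi_{n,a}-1/M.$$
For each $n$, the $\phi_{n,a}$ form a partition of unity, and at most $2^d$ of them are nonzero at any point. Each has integral $1/M$ over $[0,1]^d$ and equals 1 on a set $Q_a$ of volume $2^{-d}/M$.

Let $(\epsilon^n_{ab})$ be independent antisymmetric matrices with independent uniform signs above the diagonal. Put $w_n=4^{-n}n^{-2}$ and
$$K(x,y)=\sum_{n\ge1}w_n\sum_{a,b}\epsilon^n_{ab}\,\psi_{n,a}(x)\psi_{n,b}(y).$$
Since $\sum_a|\partial^\beta\psi_{n,a}|\le C2^{n|\beta|}$ for $|\beta|\le2$, the series converges in $C^2$ with a deterministic bound. The kernel is antisymmetric. Each $K\Lambda$ has integral zero, so $\max K\Lambda\ge\frac12\|K\Lambda\|_{L^1}$.

**Step 2: one measure.** Let $n$ be large, put $k_n=\lfloor M/n^2\rfloor$, and fix $\Lambda$ with at most $k_n$ atoms. Put $\beta_b=\int\psi_{n,b}\,d\Lambda$ and $\mathcal B=\{b:\int\phi_{n,b}\,d\Lambda>0\}$. Then $|\mathcal B|\le2^dk_n\le M/4$ and $\sum_{b\in\mathcal B}\beta_b=1-|\mathcal B|/M\ge\frac12$. Hence
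$$\sigma^2:=\sum_{b\in\mathcal B}\beta_b^2\ge2^{-d-2}/k_n .$$

Choose $M/4$ disjoint pairs $(a,a')$ of indices outside $\mathcal B$. Condition on all signs except the $\epsilon^n_{ab}=-\epsilon^n_{ba}$ with $a$ the first index of a pair and $b\in\mathcal B$. For each pair, the average of $K\Lambda$ over $Q_a$ minus its average over $Q_{a'}$ equals
$$u_a+w_nZ_a,\qquad Z_a=\sum_{b\in\mathcal B}\epsilon^n_{ab}\beta_b,$$
where $u_a$ is fixed by the conditioning. Indeed, every $\psi_{n,b}$ with $b\notin\{a,a'\}$ equals $-1/M$ on both sets.

The $Z_a$ are independent and symmetric, with variance $\sigma^2$ and fourth moment at most $3\sigma^4$. The Paley–Zygmund inequality gives $\mathbb P(|Z_a|\ge\sigma/2)\ge3/16$. By symmetry, $|u_a+w_nZ_a|\ge w_n\sigma/2$ with probability at least $3/32$. By Hoeffding's inequality, this occurs for at least $M/64$ pairs, except with probability $e^{-cM}$. Outside that exceptional event,
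$$\|K\Lambda\|_{L^1}\ge\frac M{64}\cdot\frac{2^{-d}}M\cdot\frac{w_n\sigma}2\ge c\,n^{-1}M^{-1/2-2/d}. \tag{3}$$

**Step 3: all measures.** Consider measures with at most $k_n$ atoms whose coordinates and weights are multiples of $M^{-5}$. There are at most $(M^5+1)^{(d+1)k_n}\le e^{CM/n}$ of them. By a union bound and the Borel–Cantelli lemma, some choice of signs satisfies (3) for all these measures and all large $n$.

Rounding any measure with at most $k_n$ atoms to one of them changes $K\Lambda$ by $O(M^{-4})$, which is negligible in (3). So (3) holds for every such measure and all $n\ge n_0$, with a smaller $c$. Given $k$, take the least $n\ge n_0$ with $k_n\ge k$. Then $n\le C\log2k$ and $M\le Ck(\log2k)^2$, and the claim follows because $2+4/d\le6$. ∎

**Lemma 7.** For every $C^2$ function $K$ on $[0,1]^d\times[0,1]^d$ there are $\eta>0$ and a game with $3d+3$ states, $\mu_0=\delta_{\mathsf i}$, population-independent ambiguity sets and an affine reward, such that, uniformly in all policies,
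$$J^N(x;\boldsymbol x^{-i})=\frac{\gamma\eta}N\sum_{j\ne i}K(x,x^j)+h(\boldsymbol x^{-i})+O(1/N).$$
Here $h$ does not depend on $x$.

*Proof.* **Step 1: a concave function.** Put $\zeta_l(x)=1/(1-\gamma x_l)$. On the box $[0,1]^d\times[1,\frac1{1-\gamma}]^d$ define
$$F(x,z)=K(x,\zeta^{-1}(z))-A\sum_l\zeta_l(x)-A|z|^2+A'.$$
The first and second derivatives of $\zeta_l$ in $x_l$ are bounded below by positive constants. So for large $A$, the function $F$ is concave and nonincreasing in each coordinate. Choose $A'$ so that $F\ge0$.

Let $\Xi$ be the compact convex set of $(\xi_0,u,v)\in[0,D]^{1+d+d}$ such that $\xi_0-u\cdot x-v\cdot z\ge F(x,z)$ on the whole box. For large $D$, it contains $(\max F,0,0)$ and the coefficients of every tangent plane of $F$. Thus
$$F(x,z)=\min_{(\xi_0,u,v)\in\Xi}\,(\xi_0-u\cdot x-v\cdot z). \tag{4}$$

**Step 2: the model.** The states are $\mathsf i$, $\dagger$, $\mathsf q_0$, and $\mathsf q_l,\mathsf b_l,\mathsf c_l$ for $1\le l\le d$. The states $\mathsf q_0,\dots,\mathsf q_d$ and $\dagger$ lead to $\dagger$, and $\mathsf b_l$ leads to $\mathsf c_l$. At $\mathsf c_l$, action 1 stays and action 0 leads to $\dagger$.

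The set $\mathfrak P(\mathsf i)$ is indexed by $(\xi_0,u,v)\in\Xi$. The corresponding law has masses
$$\frac1{2d}\text{ on }\mathsf c_l,\qquad\eta\xi_0\text{ on }\mathsf q_0,\qquad2d\eta u_l\text{ on }\mathsf q_l,\qquad\frac{\eta v_l}\gamma\text{ on }\mathsf b_l,$$
and the rest on $\dagger$. This is a probability vector for small $\eta$. The reward is
$$r(s,a,\mu)=\mu(\mathsf q_0)-\sum_l\mu(\mathsf c_l)+\sum_l\mathbf 1\{s=\mathsf c_l\}\big(2d\eta A-a\,\mu(\mathsf q_l)\big).$$

**Step 3: the payoff.** Nature chooses $(\xi^j_0,u^j,v^j)\in\Xi$ for each player at time 0. The expected discounted time that player $j$ spends at $\mathsf c_l$ is $\gamma(\frac1{2d}+\eta v^j_l)\zeta_l(x^j)$. The states $\mathsf q_0,\dots,\mathsf q_d$ are occupied only at time 1. By independence, player $i$ with policy $x$ receives
$$\frac{\gamma\eta}N\sum_{j\ne i}\big(\xi_0^j-u^j\cdot x-v^j\cdot\zeta(x^j)\big)+\gamma\eta A\sum_l\zeta_l(x)+2d\gamma\eta^2A\,v^i\cdot\zeta(x)-\frac\gamma{2dN}\sum_{j\ne i}\sum_l\zeta_l(x^j)+O(1/N).$$
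The error term is her own contribution to $\mu^N_t$. The remaining terms are minimized separately for each player. The third has minimum zero. By (4), the first has minimum $\frac{\gamma\eta}N\sum_{j\ne i}F(x,\zeta(x^j))$. The terms in $\sum_l\zeta_l(x)$ then cancel up to $O(1/N)$, which gives the formula. ∎

To finish the proof of Theorem 5, apply Lemma 7 to the kernel of Lemma 6. Let $\Lambda$ be the empirical distribution of the policies in a profile with at most $k$ distinct ones. Then
$$J^N(x;\boldsymbol x^{-i})=\gamma\eta\,K\Lambda(x)+h(\boldsymbol x^{-i})+O(1/N).$$
Antisymmetry gives $\int K\Lambda\,d\Lambda=0$, so some player has $K\Lambda(x^i)\le0$. By deviating, she gains at least $\gamma\eta\max K\Lambda-C/N$. Lemma 6 bounds this gain from below, and Lemma 4(a) with $\omega(u)=u$ starts the game at equilibrium. ∎
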